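# Multicast Congestion by Rerouting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that multicast requests in an undirected simple graph on $n$ vertices can be routed, in deterministic polynomial time, with congestion at most $4\cdot OPT+2\log_2 n$. This implies the theorem of Vempala and Vöcking. The proof uses only the spanning tree heuristic for Steiner trees and one averaging argument.

## 1 The Problem

Let $G=(V,E)$ be a connected undirected simple graph with $n\ge 2$ vertices, and let $S_1,\dots,S_m\subseteq V$ be sets of terminals, called *multicast requests*. A *solution* is a list of trees $T_1,\dots,T_m$ in $G$ such that $T_t$ contains $S_t$. The *load* $L(e)$ of an edge counts the indices $t$ with $e\in T_t$, and the *congestion* of the solution is its largest load. We write $OPT$ for the least possible congestion and $k$ for the size of the largest request. Logarithms are to base 2.

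Vempala and Vöcking [14, Theorem 3] gave a polynomial-time algorithm that reaches congestion $O(\log k\cdot OPT+\log n)$ with high probability. They solve a linear program through a separation oracle, round its flow paths in $\log k$ phases, and apply a Chernoff bound to dependent variables. We prove the bound $4\cdot OPT+2\log n$ without linear programming or probability.

Bounds of the form $O(OPT+\log n)$ are already known, so our contribution is the proof. Carr and Vempala [4] obtain such a bound by metarounding, and Baltz and Srivastav [3] by a combinatorial packing algorithm. Both use a Steiner tree approximation to build a fractional packing of trees, and then round the packing. We need the Steiner tree approximation, but neither of the two later stages.

Two short greedy arguments also avoid rounding. The online method of Aspnes et al. [1] gives $O(OPT\cdot\log n)$, which is too weak to imply the theorem of [14]. The random-order method of Gupta and Molinaro [6], used for load balancing in [11, 7], does give an additive logarithmic term. It needs a random permutation, a restart halfway through, and an estimate for sampling without replacement. None of these is needed here.

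Our algorithm gives each edge the weight $2^{L(e)}$ and replaces one tree at a time. The idea of rerouting under exponential weights comes from the closest earlier work, by Klein, Plotkin, Stein and Tardos [9] and by Plotkin, Shmoys and Tardos [12], who also use it to find integral solutions directly. Those papers aim at near-optimal values and fast running times. They tune the exponent to the current congestion, work in phases, and argue through relaxed optimality conditions. Baltz and Srivastav [3] test a heuristic of this kind for multicast. The potential $\sum_e 2^{L(e)}$ is used by Kannan and Busch [8] for equilibria of path routing games. Averaging over the moves to an optimal solution is the smoothness argument for best-response dynamics; see Awerbuch et al. [2] and Roughgarden [13].

The simplification comes from one observation. With the base fixed at 2, each replacement shrinks the excess of the total weight over $|E|\cdot 2^{4\cdot OPT}$ by a factor $1-\frac1{2m}$. This single inequality bounds both the congestion and the number of replacements, so there are no phases, no tuning and no optimality test. Section 2 recalls the Steiner tree heuristic, section 3 states the algorithm, and section 4 proves the guarantee.

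## 2 The Steiner Tree Heuristic

For edge weights $w$ and a subgraph $T$, let $w(T)=\sum_{e\in T}w(e)$. The following fact is classical [10]. We include its proof for completeness.

**Lemma 1.** *Given positive integer weights $w$ and a set $S\subseteq V$, one can find in polynomial time a tree $T$ containing $S$ such that $w(T)\le 2w(T^*)$ for every tree $T^*$ containing $S$.*

*Proof.* Let $M$ be a minimum spanning tree of the complete graph on $S$, with shortest-path distances as lengths. Replace each edge of $M$ by a shortest path in $G$, and let $T$ be a spanning tree of the union of these paths. Then $w(T)$ is at most the length of $M$. A walk around $T^*$ has length $2w(T^*)$. Listing the terminals in the order of their first visit gives a spanning path of the complete graph of at most this length, and $M$ is no longer than that path. $\square$

## 3 Iterated Rerouting

Start with any solution $T_1,\dots,T_m$, for example $m$ copies of a spanning tree of $G$. Perform the following round $2m^2$ times, and output the final solution.

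1. Set $w(e)=2^{L(e)}$ for every edge $e$, using the current loads.
2. For every $t$, compute a tree $T_t'$ containing $S_t$ by Lemma 1.
3. Choose an index $t$ that minimizes $\Delta_t=w(T_t')-\frac12 w(T_t)$, and replace $T_t$ by $T_t'$.

No load exceeds $m$, so the weights are integers of at most $m+1$ bits. The algorithm calls Lemma 1 a total of $2m^3$ times, and therefore runs in time polynomial in $n$ and $m$.

## 4 The Approximation Guarantee

Let $W=\sum_e 2^{L(e)}$ be the total weight, and put $B=|E|\cdot 2^{4\cdot OPT}$.

**Lemma 2.** *If a round changes the total weight from $W$ to $W'$, then*
$$W'-B\;\le\;\Big(1-\frac1{2m}\Big)(W-B).$$

*Proof.* Removing $T_t$ halves the weights of its edges, which lowers the total by $\frac12w(T_t)$. Inserting $T_t'$ then doubles the weights of its edges, which raises the total by at most $w(T_t')$. Hence
$$W'-W\;\le\;\min_t\Delta_t\;\le\;\frac1m\sum_t\Delta_t .$$

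Let $T_1^*,\dots,T_m^*$ be an optimal solution. By Lemma 1, $\Delta_t\le 2w(T_t^*)-\frac12w(T_t)$. An edge $e$ lies in at most $OPT$ of the trees $T_t^*$ and in exactly $L(e)$ of the trees $T_t$. Therefore
$$\sum_t\Delta_t\;\le\;\frac12\sum_e\big(4\cdot OPT-L(e)\big)\,2^{L(e)}\;\le\;\frac12\sum_e\big(2^{4\cdot OPT}-2^{L(e)}\big)\;=\;\frac{B-W}{2}.$$
The second step uses $y\le 2^y-1$, which holds for every integer $y$ of either sign, with $y=4\cdot OPT-L(e)$. Together the two displays give $W'-W\le (B-W)/(2m)$, which is the claim. $\square$

**Theorem 1.** *The algorithm outputs a solution of congestion at most $4\cdot OPT+2\log n$.*

*Proof.* Initially $W-B\le 2^m|E|$. Since $(1-\frac1{2m})^{2m}\le\frac12$, Lemma 2 shows that after $2m^2$ rounds $W-B\le |E|\le B$. Every edge $e$ then satisfies
$$2^{L(e)}\;\le\;W\;\le\;2B\;\le\;n^2\cdot 2^{4\cdot OPT},$$
because $2|E|\le n^2$. Take logarithms. $\square$

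If $k\ge2$ then $\log k\ge1$, and otherwise $OPT=0$. Thus Theorem 1 gives the bound $O(\log k\cdot OPT+\log n)$ of [14], and gives it with certainty.

*Remark.* The analysis in [14] compares the solution with a fractional optimum, and ours can do the same. Goemans and Bertsimas [5] showed that the tree $M$ of Lemma 1 has length at most $2\sum_e w(e)x_e$ for every $x\ge0$ that has total value at least 1 on each cut separating $S$. Let $z$ be the optimum of the cut relaxation LP1 of [14], which is the weaker of their two relaxations. Summing over the requests gives $\sum_t w(T_t')\le 2zW$. The proofs above then hold with $\lceil 4z\rceil$ in place of $4\cdot OPT$. Theorem 1 does not depend on this remark.

## 5 Open questions

Each round computes $m$ trees and keeps one. It would be more natural to reroute the requests in a fixed cyclic order. Lemma 2 does not cover that rule, since its proof compares all requests under the same weights. We do not know whether polynomially many cyclic passes with the weights $2^{L(e)}$ always reach congestion $O(OPT+\log n)$.
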